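# Global Geometric Convergence of Primal-Dual Gradient Optimization Beyond Full Row Rank under Randomly Oriented Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction analyses of primal-dual gradient optimization with linear inequality constraints assume a constraint matrix of full row rank. This paper goes beyond that assumption when the directions of the inequalities are chosen by fair coins. The smooth strongly convex objective and the right-hand side are arbitrary. Suppose that a random half of the inequality rows, together with the equality rows, is well conditioned with sufficiently high probability. We prove that, for most choices of directions, every step reduces the distance to the solution by a fixed factor, in a constant Riemannian metric and from every initial point. For $n$ variables, $p_1$ equalities and $p_2$ inequalities with i.i.d. centered subgaussian coefficients, this factor is, with high probability, independent of the dimension whenever $p_1+p_2/2\le(1-\Delta)n$ for a fixed $\Delta>0$. The threshold is sharp: beyond it, a problem whose right-hand side has a density is infeasible with high probability. For such right-hand sides, the best factor below the threshold differs from one by an amount of order between $\Delta^3$ and $\Delta^2$.

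## I. Introduction

We consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad A_1x=b_1,\qquad A_2x\le b_2, \tag{1}
$$

where $f$ is smooth and strongly convex and $A_i\in\mathbb R^{p_i\times n}$. Stack the data into $A\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$, with $p=p_1+p_2\ge1$, and let $\Lambda=\mathbb R^{p_1}\times\mathbb R_+^{p_2}$. Primal-dual gradient optimization (PDGO) on the augmented Lagrangian reads

$$
\begin{aligned}
y^k&=\Pi_\Lambda\big(\lambda^k+\gamma(Ax^k-b)\big),\\
x^{k+1}&=x^k-\alpha\big(\nabla f(x^k)+A^{\mathrm T}y^k\big),\\
\lambda^{k+1}&=\lambda^k+\tfrac{\beta}{\gamma}(y^k-\lambda^k).
\end{aligned} \tag{2}
$$

Here $\alpha,\beta$ are step-sizes, $\gamma$ is a penalty parameter, and $\Pi_\Lambda$ takes positive parts in the inequality coordinates. For $p_1=0$, this is the iteration analyzed by Su, Shi and Sun [1].

### Background

Contraction theory [2] gives an estimate that holds at every step and from every initial point. For inequality constrained PDGO, such estimates rest on the smallest eigenvalue of $AA^{\mathrm T}$. They say nothing once there are more constraints than variables.

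Only the active constraints matter near the solution, so the rank condition looks too strong. There are two difficulties in relaxing it. The optimal active set depends on all the data, including the nonlinear objective. Also, a trajectory can pass through regions in which more than $n$ constraints are active, and the update does not contract there.

### Literature review

Under full row rank, exponential stability or contraction was proved for continuous-time dynamics in [3], [4], [5]. The discrete-time iteration was treated directly in [1], whose metric we use.

In [6], linear independence is needed only for the constraints active at the solution, but the rate depends on the initial point. In [7], a related flow is shown to be exponentially stable under a geometric condition weaker than full row rank. Error bounds also give linear rates, with constants of Hoffman type [8].

For random or perturbed data, iteration bounds polynomial in the dimension are known for linear programs [9] and zero-sum games [10]. Dimension-free linear rates are known for projected gradient descent in planted linear inverse problems [11]. We know of no global dimension-free rate for (2) in the regime treated here, where $p>n$ and the objective is general.

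Choosing the directions of inequalities by coin tosses is the classical sign-invariant model for the simplex method [12], [13]. Its feasibility threshold goes back to Wendel [14]. We use two ideas from that literature. One is the correspondence between sign vectors and bases, familiar from linear complementarity [15]. The other is to count the bases met along a ray [12], [16].

### Contribution

Theorem 1 bounds the global convergence factor of (2), for most directions of the inequalities, in terms of the conditioning of a random half of their rows. It holds for every smooth strongly convex objective and every right-hand side, and it requires no nondegeneracy or strict complementarity. Theorem 2 shows that this conditioning is also necessary for almost every right-hand side.

For subgaussian matrices, Theorem 3 gives a dimension-free factor up to any fixed margin below the threshold $p_1+p_2/2=n$. A randomly oriented inequality thus counts as half an equality. Full row rank requires $p_1+p_2\le n$.

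The main step passes from the conditioning of a typical active set to an error bound valid in all directions and at all distances. The results concern the random orientation model, and the constants are not optimized. The exact exponent with which the global factor degenerates at the threshold is not determined.

### Outline

Section II gives the model and the assumptions. Section III states the results, Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries

### A. Notational Conventions

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\xi\|_M^2=\xi^{\mathrm T}M\xi$. The $i$-th row of $A$ is $a_i$. An index set as a subscript selects entries of a vector or rows of $A$, unless it labels an object defined for that set. We write $S\triangle T$ for the symmetric difference. The state is $\xi=(x,\lambda)$, and $\xi^+$ is its successor under (2).

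### B. Contraction Theory

For a constant metric $M\succ0$, we say that (2) *contracts to $\xi^*$ with factor $\tau<1$* if

$$
\|\xi^+-\xi^*\|_M\le\tau\|\xi-\xi^*\|_M\qquad\text{for all }\xi\in\mathbb R^{n+p}. \tag{3}
$$

Then $\|\xi^k-\xi^*\|_M\le\tau^k\|\xi^0-\xi^*\|_M$ for every initial state. Property (3) is weaker than contraction between all pairs of states. Theorem 2 shows that the latter is impossible without full row rank.

### C. Optimization

Let $J$ be a set of $m$ inequality rows. The main case is that $J$ contains all of them. An *orientation* $\varepsilon\in\{-1,1\}^J$ replaces each constraint $i\in J$ by $\varepsilon_i(a_ix-b_i)\le0$. We draw $\varepsilon$ uniformly and independently of $(f,A,b)$.

It is convenient to keep $A$ and $b$ fixed and to require $\varepsilon_i\lambda_i\ge0$, for $i\in J$, in the definition of $\Lambda$. Up to the change of variables $\lambda_i\mapsto\varepsilon_i\lambda_i$, this is the same as running (2) on the reversed rows. With $s^*=b-Ax^*$, the KKT conditions are

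$$
\nabla f(x^*)+A^{\mathrm T}\lambda^*=0,\qquad \lambda^*\in\Lambda,\qquad s^{*\mathrm T}(\lambda-\lambda^*)\ge0\quad\forall\lambda\in\Lambda. \tag{4}
$$

A KKT pair exists exactly when the problem is feasible. The KKT pairs are the fixed points of (2).

For $S\subseteq J$, let $\bar S$ consist of $S$ and all rows outside $J$, and put $G_S=A_{\bar S}A_{\bar S}^{\mathrm T}$. Call $S$ *independent* if $G_S\succ0$. Conditions on an empty matrix are regarded as true.

**Assumption 1.** The function $f$ is $\underline\rho$-strongly convex and $\nabla f$ is $\overline\rho$-Lipschitz. Moreover, $\|A\|^2\le\overline\sigma$. We write $\kappa=\overline\rho/\underline\rho$.

**Assumption 2.** There are $\underline\sigma\in(0,\overline\sigma]$ and $\ell\ge1$ such that a uniformly random subset $S\subseteq J$ satisfies

$$
G_S\succeq\underline\sigma\boldsymbol I,\qquad \operatorname{tr}G_S^{-1}\le\ell/\underline\sigma \tag{5}
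$$

with probability at least $1-e^{-\ell}$.

**Remark 1.** Assumption 2 involves neither $f$ nor $b$. If only the first inequality in (5) is known, the assumption holds after multiplying $\underline\sigma$ by $\min\{1,\ell/p\}$. If $AA^{\mathrm T}\succeq\underline\sigma\boldsymbol I$, it holds for every $\ell\ge p$.

## III. Main Results

Throughout, we use

$$
\alpha=\frac1{8\overline\rho},\qquad
\gamma=\frac{\overline\rho}{\overline\sigma},\qquad
\beta=\frac{\gamma}{2\sqrt\kappa},\qquad
M=\begin{bmatrix}\beta\boldsymbol I&\alpha\beta A^{\mathrm T}\\ \alpha\beta A&\alpha\boldsymbol I\end{bmatrix}. \tag{6}
$$

The metric has the form introduced in [1]. It is positive definite because $\alpha\beta\overline\sigma\le1/16$. None of these choices uses $\underline\sigma$.

In the proofs of the lemmas and of Theorems 1 and 2, we normalize $\overline\rho=\overline\sigma=1$. To do so, divide $f$ by $\overline\rho$, divide $(A,b)$ by $\sqrt{\overline\sigma}$, and multiply $\lambda$ by $\sqrt{\overline\sigma}/\overline\rho$.

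### A. Arbitrary Constraint Matrices

The first lemma identifies the quantity that replaces the smallest eigenvalue of $AA^{\mathrm T}$.

**Lemma 1.** Let Assumption 1 hold and let $\xi^*$ be a KKT pair. Suppose that, for some $\hat\sigma\in(0,\overline\sigma]$,

$$
Q(v):=\|A^{\mathrm T}v\|^2+2\overline\rho\,s^{*\mathrm T}v\ge\hat\sigma\|v\|^2
\quad\text{whenever }\lambda^*+v\in\Lambda. \tag{7}
$$

Then (3) holds with $1-\tau^2=\min\{1/(8\kappa),\ \hat\sigma/(80\sqrt\kappa\,\overline\sigma)\}$.

*Proof.* Put

$$
e=x-x^*,\quad \nu=\lambda-\lambda^*,\quad v=y-\lambda^*,\quad r=v-\nu,
$$

$$
h=\nabla f(x)-\nabla f(x^*),\qquad d=h+A^{\mathrm T}v.
$$

Then $e^+=e-d/8$ and $\nu^+=\nu+\beta r$. The function $V=8\|e\|^2+\|\nu\|^2/\beta+2\nu^{\mathrm T}Ae$ is a constant multiple of $\|\xi-\xi^*\|_M^2$, and

$$
V^+-V=-2e^{\mathrm T}d+\tfrac18\|d\|^2+2\nu^{\mathrm T}r+\beta\|r\|^2
-\tfrac14\nu^{\mathrm T}Ad+2\beta r^{\mathrm T}Ae-\tfrac\beta4r^{\mathrm T}Ad. \tag{8}
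$$

The projection inequality for $y$, tested at $\lambda^*$, gives $v^{\mathrm T}Ae\ge r^{\mathrm T}v+s^{*\mathrm T}v$. Using also $A^{\mathrm T}\nu=d-h-A^{\mathrm T}r$, we obtain

$$
\begin{aligned}
V^+-V\le{}&-2e^{\mathrm T}h-(2-\beta)\|r\|^2-2s^{*\mathrm T}v-\tfrac18\|A^{\mathrm T}v\|^2+\tfrac18\|h\|^2\\
&+\tfrac14\|r\|\big(\|h\|+\|A^{\mathrm T}v\|\big)+\kappa^{-1/2}\|r\|\|e\|.
\end{aligned}
$$

By Young's inequality, the second line is at most

$$
\tfrac78\|r\|^2+\tfrac18\|h\|^2+\tfrac1{16}\|A^{\mathrm T}v\|^2+\tfrac1{2\kappa}\|e\|^2.
$$

Both $\|h\|^2$ and $\|e\|^2/\kappa$ are at most $e^{\mathrm T}h$. Since $\beta\le1/2$ and $s^{*\mathrm T}v\ge0$,

$$
V^+-V\le-\tfrac5{4\kappa}\|e\|^2-\tfrac58\|r\|^2-\tfrac1{16}Q(v)
\le-\tfrac5{4\kappa}\|e\|^2-\tfrac{\hat\sigma}{32}\|\nu\|^2.
$$

The claim follows from $V\le10\|e\|^2+\frac52\sqrt\kappa\|\nu\|^2$. ∎

Next we relate orientations to active sets. Let $S$ be independent and $w\in\mathbb R^p$. In (1), replace $b$ by $b+w$, impose the rows of $S$ as equalities, and delete the rows of $J\setminus S$. This problem has a unique solution $x_S(w)$ and a unique multiplier $\lambda_S(w)$, which we extend by zeros to $\mathbb R^p$. Define

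$$
s_S(w)=b+w-Ax_S(w),\qquad z_S(w)=\lambda_S(w)+s_S(w).
$$

In each entry of $z_S(w)$, at least one of the two summands vanishes.

**Lemma 2.** Let Assumption 1 hold and let $S,T$ be independent.

(a) If $\varepsilon_iz_{S,i}(w)\ge0$ for all $i\in J$, then $(x_S(w),\lambda_S(w))$ is a KKT pair for the orientation $\varepsilon$ and the right-hand side $b+w$.

(b) If $S\ne T$ and neither $z_S(w)$ nor $z_T(w)$ has a zero entry in $J$, then their sign vectors on $J$ differ.

(c) For almost every $b$, none of the vectors $z_S(0)$ has a zero entry in $J$.

*Proof.* Part (a) is (4). If the sign vectors in (b) agreed, then $x_S(w)=x_T(w)$ by (a) and strong convexity. Both $S$ and $T$ would then be the set of zero slacks in $J$.

For (c), let $i\in J\setminus S$. Since $x_S(0)$ does not depend on $b_i$, the equation $s_{S,i}(0)=0$ holds only on a null set. If $i\in S$ and $\lambda_{S,i}(0)=0$, then $s_{S\setminus\{i\},i}(0)=0$, which is the previous case. ∎

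Call $b$ *generic* if it satisfies (c). We then write $\varepsilon(S)$ for the sign vector of $z_S(0)$ on $J$. The map $S\mapsto\varepsilon(S)$ is injective. It describes the active set at the solution. The main theorem is a global statement.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and put $H=200\kappa\sqrt{p+\ell}\;\overline\sigma/\underline\sigma$. For every $b$, the following holds with probability at least $1-H^7e^{-\ell/2}$ over the orientation. The problem has a unique KKT pair $\xi^*$, inequality (7) holds with $\hat\sigma=\underline\sigma/(500\kappa)$, and PDGO with the parameters (6) contracts to $\xi^*$ with factor

$$
\tau=\sqrt{1-\frac{\underline\sigma}{4\cdot10^4\,\kappa^{3/2}\,\overline\sigma}}. \tag{9}
$$

**Remark 2.** The theorem is informative once $\ell$ exceeds a constant multiple of $\log H$. Under full row rank, letting $\ell\to\infty$ recovers a result for every orientation.

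**Remark 3.** Inequality (7) is a property of the problem itself. With $f^*$ the convex conjugate, the dual objective

$$
D(\lambda)=f^*(-A^{\mathrm T}\lambda)+b^{\mathrm T}\lambda
$$

satisfies $D(\lambda^*+v)-D(\lambda^*)\ge Q(v)/(2\overline\rho)$. Theorem 1 therefore gives quadratic growth of $D$ on all of $\Lambda$, although $D$ is affine along $\ker A^{\mathrm T}$.

The next theorem shows which features of Theorem 1 cannot be removed.

**Theorem 2.** Suppose Assumption 1 holds and use the parameters (6).

(a) If $A$ does not have full row rank, then the update (2) is not a contraction in any norm. Moreover, for each orientation there is a feasible $b$ for which (3) fails for all $\xi^*$ and all $\tau<1$.

(b) Let $J$ contain all inequality rows, and let $S\subseteq J$ be uniformly random. For almost every $b$, the probability that the oriented problem is feasible equals $\mathbb P\{G_S\succ0\}$. For these $b$ and every $t>0$,

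$$
\mathbb P\Big\{\text{(3) holds for some }\xi^*\text{ with }1-\tau^2\ge\frac{t}{16\sqrt\kappa\,\overline\sigma}\Big\}
\le\mathbb P\{G_S\succeq t\boldsymbol I\}.
$$

### B. Random Constraint Matrices

Let the entries of $\sqrt nA$ be independent copies of a fixed subgaussian variable with mean zero and variance one. The objective and the right-hand side may depend on $A$, but not on the orientation. Define

$$
\Delta=1-\frac{p-m/2}{n}.
$$

If $J$ contains all inequality rows, then $\Delta=1-(p_1+p_2/2)/n$.

**Theorem 3.** There are constants $c>0$ and $C\ge1$, depending only on the entry distribution, with the following properties. Let $f$ be as in Assumption 1, and use (6) with $\overline\sigma=C$.

(a) If $\Delta>0$, then with probability at least $1-C(\kappa n^2)^7e^{-c\Delta^2n}$, the KKT pair is unique and (3) holds with

$$
\tau=\sqrt{1-c\,\Delta^3\kappa^{-3/2}}.
$$

In (b) and (c), suppose that $J$ contains all $p_2\ge1$ inequality rows, and that $b$ has a density conditionally on $(A,f)$.

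(b) If $n\to\infty$ and $\Delta$ tends to a limit in $(0,1)$, then with probability tending to one, every factor satisfying (3) obeys $1-\tau^2\le\Delta^2$.

(c) If $\Delta<0$, the problem is feasible with probability at most $\exp(-2\Delta^2n^2/p_2)$.

**Remark 4.** Part (c) is the classical count behind Wendel's theorem. Part (a) is informative once $\Delta$ exceeds a constant multiple of $\sqrt{\log(\kappa n)/n}$. It thus reaches the critical window of the feasibility transition up to a logarithmic factor.

## IV. Examples

The following examples are analytical consequences of the theorems.

### A. Gaussian Constraints

The inequality constrained test problem in [1] has a strongly convex quadratic objective, Gaussian $A_2$ and $b_2$, and $p_2=n/2$. Take these data independent and centered. Reversing a constraint then leaves their distribution unchanged, so Theorem 3 applies without any coin tosses.

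After scaling $(A_2,b_2)$ by $n^{-1/2}$, and for bounded $\kappa$, there are three regimes as $n\to\infty$ with $p_2/n$ fixed.

| Ratio | Behavior with probability tending to one |
|---|---|
| $p_2/n<1$ | $A$ has full row rank, and (3) holds with a dimension-free factor. |
| $1<p_2/n<2$ | The update is a contraction in no norm, but (3) still holds with a dimension-free factor. |
| $p_2/n>2$ | The problem is infeasible. |

### B. Equality Constraints and Sign Constraints

Let $A_2=\boldsymbol I$ and $b_2=0$, so that $x$ is confined to a random orthant. Let $A_1$ be distributed as in Section III-B, with $p_1\le(1/2-\Delta)n$ and $\Delta>0$ fixed. The stacked matrix never has full row rank if $p_1\ge1$.

Except with exponentially small probability, at least $p_1+\Delta n/2$ columns lie outside $S$. Apply estimate (17) below to these columns of $A_1$. It gives $\|A_1^{\mathrm T}\nu+v\|\ge c\Delta\|\nu\|$ for all $\nu$ and all $v$ supported on $S$. Also, $\|v\|\le\|A_1^{\mathrm T}\nu+v\|+C\|\nu\|$. Hence $G_S\succeq c'\Delta^2\boldsymbol I$.

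By Markov's inequality and Remark 1, Assumption 2 holds with high probability, with $\ell$ of order $\Delta^2n$ and $\underline\sigma$ of order $\Delta^4$. For bounded $\kappa$, Theorem 1 again gives a dimension-free factor.

## V. Conclusion

For randomly oriented inequalities, global geometric convergence of PDGO is governed by a random half of the inequality rows. For subgaussian matrices, the factor stays independent of the dimension at any fixed margin below the feasibility threshold, well beyond the range in which the update is a contraction. Two questions remain open. One is whether the exponent $3$ in Theorem 3(a) can be lowered to $2$. The other is what holds in asymmetric models that remain feasible with many more than $2n$ inequalities.

## Appendix A: Proof of Theorem 1

After normalization, write $\sigma=\underline\sigma\le1$ and $K=10\kappa/\sigma$. Put $Z_S(w)=(\lambda_S(w),s_S(w))$, with the norm $\|(\lambda,s)\|=\|\lambda\|+\|s\|$. For independent $S$, define

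$$
q_S(u)=u_{\bar S}^{\mathrm T}G_S^{-1}u_{\bar S}
=\max_{\operatorname{supp}v\subseteq\bar S}\big(2u^{\mathrm T}v-\|A^{\mathrm T}v\|^2\big).
$$

The second expression shows that $q_S(u)$ increases with $S$.

**Lemma 3.** If $G_S\succeq\sigma\boldsymbol I$ and $T$ is independent, then

$$
\|Z_T(w')-Z_S(w)\|\le K\big(\|w'-w\|+\|(z_T(w'))_{S\triangle T}\|\big), \tag{10}
$$

$$
\big|u^{\mathrm T}\big(\lambda_S(w+tu)-\lambda_S(w)\big)\big|\le|t|\,q_S(u). \tag{11}
$$

*Proof.* Let $\delta x,\delta\lambda,\delta s,\delta w$ be the differences between the two solutions and their data in (10). Let $h=-A^{\mathrm T}\delta\lambda$ be the difference of the gradients. On rows outside $J$, the KKT conditions give $\delta\lambda_i\delta s_i\le0$. Therefore

$$
h^{\mathrm T}\delta x=\delta\lambda^{\mathrm T}(\delta s-\delta w)
\le\delta\lambda_J^{\mathrm T}\delta s_J-\delta\lambda^{\mathrm T}\delta w.
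$$

Let $N$ be the left side of (10), and $\eta$ the expression in parentheses on its right side. Both $\|(\delta s)_S\|$ and $\|(\delta\lambda)_{J\setminus S}\|$ are at most $\|(z_T(w'))_{S\triangle T}\|$. Hence $\|\delta x\|^2\le\kappa\eta N$.

We also have $\|\delta s\|\le\|\delta x\|+\eta$ and $\sqrt\sigma\|(\delta\lambda)_{\bar S}\|\le\|\delta x\|+\eta$. Thus

$$
N\le\frac{2\sqrt{\kappa\eta N}+3\eta}{\sqrt\sigma}\le\frac N2+\frac{5\kappa\eta}{\sigma},
$$

which is (10).

For $T=S$ and $\delta w=tu$, the term $\delta\lambda_J^{\mathrm T}\delta s_J$ vanishes. So $\|A^{\mathrm T}\delta\lambda\|^2\le h^{\mathrm T}\delta x\le|t|\,|u^{\mathrm T}\delta\lambda|$. Combining this with $|u^{\mathrm T}\delta\lambda|^2\le q_S(u)\|A^{\mathrm T}\delta\lambda\|^2$ gives (11). ∎

Say that $t>0$ is *$k$-near $S$* if some entry of $z_S(0)$ has absolute value in $[H^{-k}t,H^kt]$. Let $\zeta$ be uniform on $[-p^{-1/2},p^{-1/2}]^p$, so that $\|\zeta\|\le1$. The following counting lemma is proved in Appendix B.

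**Lemma 4.** Let $b$ be generic. Fix $g\in\mathbb R^p$ with $\|g\|\le2\sqrt{p+\ell}$, and put $u=g+\zeta$. Let

$$
\mathcal G=\{S\subseteq J:\ G_S\succeq\sigma\boldsymbol I,\ q_S(g)\le6\ell/\sigma\},
$$

and let $\mathcal G^c$ be the family of all other subsets of $J$. Suppose that some sets $S\in\mathcal G$ are assigned times $t_S$, independent of $\zeta$, with $t_S$ 1-near $S$.

Call such a set *tracked* if the problem with orientation $\varepsilon(S)$ and right-hand side $b+t_Su$ has a KKT multiplier $\tilde\lambda$ with

$$
|u^{\mathrm T}(\tilde\lambda-\lambda_S(0))|\le13\ell t_S/\sigma.
$$

Then the expected number of these sets that are not tracked is at most $p^2H^3|\mathcal G^c|$.

We now prove Theorem 1, first for generic $b$. Put $\hat\sigma=\sigma/(500\kappa)$. Let $\mathcal B$ be the family of sets $S$ with $G_S\succeq\sigma\boldsymbol I$ for which (7) fails at the orientation $\varepsilon(S)$ and the pair $(x_S(0),\lambda_S(0))$.

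*Step 1: A violation occurs at the scale of a slack.* Fix $S\in\mathcal B$. Take $v$ with $\lambda^*+v\in\Lambda$, $\|v\|=r$ and $Q(v)<\hat\sigma r^2$. Complementarity gives $s_i^*v_i=|s_i^*||v_i|$ for every $i$. Hence

$$
\sum_{i:\,|s_i^*|>r}|v_i|\le\hat\sigma r/2.
$$

Set these entries to zero and call the result $v'$. Then $\lambda^*+v'\in\Lambda$ and $\|v'\|\ge(1-\hat\sigma/2)r$. Since $\hat\sigma\le1/500$,

$$
\|A^{\mathrm T}v'\|^2\le2\hat\sigma\|v'\|^2,\qquad 2s^{*\mathrm T}v'\le2\hat\sigma\|v'\|^2.
$$

Let $\omega$ be the largest $|s_i^*|$ that does not exceed $r$, or zero if there is none. If $\omega=0$, then $v'$ is supported on $\bar S$ by genericity. This contradicts $G_S\succeq\sigma\boldsymbol I$, so $\omega>0$.

Rescale $v'$ to length $\min\{\|v'\|,\sqrt p\,\omega/\hat\sigma\}$, and call the result $v^S$. It remains feasible by convexity of $\Lambda$. If it was shortened, then $2s^{*\mathrm T}v^S\le2\sqrt p\,\omega\|v^S\|=2\hat\sigma\|v^S\|^2$. In both cases,

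$$
Q(v^S)\le4\hat\sigma\|v^S\|^2,\qquad \omega/2\le\|v^S\|\le\sqrt p\,\omega/\hat\sigma. \tag{12}
$$

Define $t_S=\sigma\|v^S\|/(52\sqrt\ell)$. Then $H^{-1}\le t_S/\omega\le H$, so $t_S$ is 1-near $S$.

*Step 2: A half-space of perturbations detects the violation.* Suppose that $S$ is tracked and that

$$
-u^{\mathrm T}v^S\ge\tfrac12\sqrt\ell\,\|v^S\|. \tag{13}
$$

On $\Lambda$, the multiplier $\lambda^*$ minimizes $D$, and $\tilde\lambda$ minimizes $D(\lambda)+t_Su^{\mathrm T}\lambda$. Therefore

$$
\begin{aligned}
D(\lambda^*+v^S)-D(\lambda^*)
&\ge-t_Su^{\mathrm T}v^S+t_Su^{\mathrm T}(\tilde\lambda-\lambda^*)\\
&\ge\tfrac12\sqrt\ell\,t_S\|v^S\|-\frac{13\ell}{\sigma}t_S^2
=\frac{\sigma}{208}\|v^S\|^2.
\end{aligned}
$$

On the other hand, $\nabla D(\lambda^*)=s^*$ and $\nabla f^*$ is $\kappa$-Lipschitz. By (12), the same difference is at most

$$
\tfrac\kappa2Q(v^S)\le\frac{\sigma}{250}\|v^S\|^2.
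$$

This is a contradiction. So a set satisfying (13) is not tracked.

*Step 3: Double counting.* Let $g$ be a standard Gaussian vector independent of $\zeta$. The event $-\zeta^{\mathrm T}v^S\ge0$ has probability at least $1/2$. For each $S\in\mathcal B$, the probability of (13) is therefore at least

$$
\frac1{2\sqrt{2\pi}}e^{-(\sqrt\ell/2+1)^2/2}\ge\frac{e^{-\ell/4}}{14}.
$$

For $0\preceq\Sigma\preceq\boldsymbol I$, we have

$$
\mathbb Ee^{g^{\mathrm T}\Sigma g/4}=\det(\boldsymbol I-\Sigma/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}.
$$

Hence $g^{\mathrm T}\Sigma g>2\operatorname{tr}\Sigma+4\ell$ has probability at most $e^{-\ell}$. Taking $\Sigma=\boldsymbol I$ gives $\mathbb P\{\|g\|>2\sqrt{p+\ell}\}\le e^{-\ell}$. Taking $\Sigma=\sigma G_S^{-1}$ for the sets that satisfy (5) gives $\mathbb E|\mathcal G^c|\le2e^{-\ell}2^m$.

Now count, in expectation, the sets $S\in\mathcal B$ that satisfy (13). When $\|g\|\le2\sqrt{p+\ell}$, each of them lies in $\mathcal G^c$ or is not tracked. Lemma 4 gives

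$$
\frac{e^{-\ell/4}}{14}|\mathcal B|\le e^{-\ell}2^m+(1+p^2H^3)\,2e^{-\ell}2^m.
$$

Thus $|\mathcal B|\le70p^2H^3e^{-3\ell/4}2^m$.

At least $(1-e^{-\ell})2^m$ sets satisfy $G_S\succeq\sigma\boldsymbol I$, and their orientations are distinct. So the fraction of orientations for which we have not obtained (7) is at most

$$
71p^2H^3e^{-3\ell/4}\le H^7e^{-\ell/2}.
$$

*Step 4: Arbitrary $b$.* Approximate $b$ by a sequence of generic vectors. Along a subsequence, the successful orientations and their sets $S$ do not change. By (10), the corresponding multipliers and slacks converge, and so do the points $x=\nabla f^*(-A^{\mathrm T}\lambda)$. Conditions (4) and (7), written for a fixed $\lambda=\lambda^*+v\in\Lambda$, pass to the limit.

Lemma 1 now gives (9). The KKT pair is unique because (3) allows only one fixed point. ∎

## Appendix B: Proof of Lemma 4

We follow the solution along the ray $b+tu$ and count the orientations whose active set leaves $\mathcal G$. For a nonlinear $\nabla f$, an entry of $z_T(tu)$ may change sign at arbitrarily many scales. We therefore start at a gap between scales and show that each $T$ is used at only a few of them.

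The family $\mathcal G$ is closed under taking subsets. Let $\partial\mathcal G$ be the set of pairs $(T,i)$ with $T\in\mathcal G$, $i\in J\setminus T$ and $T\cup\{i\}\notin\mathcal G$. Then $|\partial\mathcal G|\le p|\mathcal G^c|$. The definitions give

$$
H\ge200,\qquad K\sqrt p\le H,\qquad K\|u\|\le H/6,\qquad
q_T(u)\le\frac{(\sqrt{6\ell}+1)^2}{\sigma}\le\frac{12\ell}{\sigma}\quad(T\in\mathcal G). \tag{14}
$$

*Step 1: Crossings.* Let $T\in\mathcal G$ and $i\in J\setminus T$. We can write $s_{T,i}(tu)=tu_i-\psi(t)$, where $\psi$ does not depend on $u_i$. By (10) and (14), $\psi$ is $H$-Lipschitz.

The density of $u_i$ is at most $H$ and is supported in $[-H,H]$. Wherever $|\psi(t)/t|\le H$, we have $|(\psi(t)/t)'|\le2H/t$ almost everywhere. Condition on the other entries of $u$ and apply the one-dimensional area formula to $\psi(t)/t$. For every fixed measurable $U\subseteq(0,\infty)$, this gives

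$$
\mathbb E\,\#\{t\in U:\ s_{T,i}(tu)=0\}\le2H^2\int_U\frac{dt}{t}. \tag{15}
$$

In particular, these zeros are almost surely locally finite in $(0,\infty)$. They do not depend on $u_{i'}$ for any other $i'\in J\setminus T$. So, almost surely, two such slacks never vanish together, and none vanishes at an integer power of $H$.

If some multipliers in $T$ vanish, deleting their indices from $T$ leaves the solution unchanged and turns them into vanishing slacks. The following therefore holds almost surely for every $T\in\mathcal G$. The times $t>0$ at which $z_T(tu)$ has a zero entry in $J$ are locally finite, none of them is a power of $H$, and exactly one entry in $J$ vanishes at each of them.

*Step 2: Nearby solutions have the same scales.* Let $S,T\in\mathcal G$. We claim that

$$
t\text{ is 4-near }S\ \text{ and }\ \|Z_T(0)-Z_S(0)\|\le Ht
\quad\Longrightarrow\quad t\text{ is 6-near }T. \tag{16}
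$$

Suppose that $t$ is not 6-near $T$. For $i\in S\triangle T$, the number $z_{T,i}(0)$ is an entry of $Z_T(0)-Z_S(0)$. Its absolute value is at most $Ht$, and hence less than $H^{-6}t$. By (10) and (14), $\|Z_T(0)-Z_S(0)\|\le H^{-5}t$.

An entry of $z_S(0)$ with absolute value in $[H^{-4}t,H^4t]$ then gives an entry of $z_T(0)$ with absolute value in $[H^{-5}t,H^5t]$. This contradiction proves (16).

*Step 3: Starting the path.* For a set $S$ with an assigned time, let $t_0$ be the largest integer power of $H$ that is at most $t_S$ and is not 3-near $S$. It exists because $z_S(0)$ has finitely many entries.

Since $t_S$ is 1-near $S$, we have $Ht_0\le t_S$. All powers of $H$ in $[Ht_0,t_S]$ are 3-near $S$. Hence every $t\in[t_0,t_S]$ is 4-near $S$.

Define

$$
R=\{i\in J:\ |z_{S,i}(0)|<t_0\},\qquad
\mathcal C=\{T\subseteq J:\ T\setminus R=S\setminus R\}.
$$

The entries of $z_S(0)$ have absolute value below $H^{-3}t_0$ on $R$, and above $H^3t_0$ on $J\setminus R$. For $T\in\mathcal C\cap\mathcal G$, inequality (10) gives

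$$
\|Z_T(0)-Z_S(0)\|\le H^{-2}t_0,\qquad
\|Z_T(t_0u)-Z_S(0)\|\le Ht_0/2.
$$

It follows that $z_T(0)$ and $z_T(t_0u)$ both have the signs $\varepsilon(S)$ on $J\setminus R$. It also follows that $R=\{i\in J:|z_{T,i}(0)|<t_0\}$. So the pair $(T,t_0)$ determines $\mathcal C$.

Say that $S$ *starts* if $z_T(t_0u)$ has sign vector $\varepsilon(S)$ for some $T\in\mathcal C\cap\mathcal G$. Consider all sets $S$ that share one pair $(t_0,\mathcal C)$. They belong to $\mathcal C\cap\mathcal G$. Their orientations are distinct and agree outside $R$.

There are $|\mathcal C|$ orientations with these signs outside $R$. By Lemma 2(b) and Step 1, the vectors $z_T(t_0u)$ with $T\in\mathcal C\cap\mathcal G$ realize exactly $|\mathcal C\cap\mathcal G|$ of them. So the number of these sets $S$ that do not start is at most

$$
\min\{|\mathcal C\cap\mathcal G|,\ |\mathcal C\setminus\mathcal G|\}.
$$

By the edge-isoperimetric inequality for the cube [17], this minimum is at most the number of edges of $\mathcal C$ joining the two parts. These edges belong to $\partial\mathcal G$.

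If $(T,i)$ is such an edge, then $t_0$ is 6-near $T$ by (16). At most $13p$ powers of $H$ are 6-near $T$, and each determines $\mathcal C$. In total, at most $13p|\partial\mathcal G|$ sets do not start.

*Step 4: Following the path.* Suppose that $S$ starts with the set $T$. Follow $Z_T(tu)$ from $t_0$ until an entry $i\in J$ of $z_T(tu)$ vanishes. Put $T'=T\triangle\{i\}$.

If $T'\in\mathcal G$, then $Z_{T'}=Z_T$ at this time. Immediately afterwards, both $z_T$ and $z_{T'}$ have the signs $\varepsilon(S)$ on $J\setminus\{i\}$. By Lemma 2(b), they have opposite signs at $i$. We continue with the one whose sign vector is $\varepsilon(S)$. If $T'\notin\mathcal G$, we stop. In that case $(T,i)\in\partial\mathcal G$.

By Step 1, only finitely many switches occur on $[t_0,t_S]$. By Lemma 2(a), we obtain a continuous path $Z(t)=(\lambda(t),s(t))$ of KKT multipliers and slacks for the orientation $\varepsilon(S)$. Apply (10) and (11) to the initial set on $[0,t_0]$, and then to each piece of the path. With (14), this gives

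$$
\|Z(t)-Z_S(0)\|\le H^{-2}t_0+K\|u\|t\le Ht/2,
$$

$$
|u^{\mathrm T}(\lambda(t)-\lambda_S(0))|\le\|u\|H^{-2}t_0+\frac{12\ell t}{\sigma}\le\frac{13\ell t}{\sigma}.
$$

If the path reaches $t_S$, then $S$ is tracked.

Otherwise it stops at some $t\in(t_0,t_S)$, with $(T,i)\in\partial\mathcal G$ and $s_{T,i}(tu)=0$. Then

$$
\|Z_T(0)-Z_S(0)\|\le K\|u\|t+Ht/2\le Ht.
$$

By (16), $t$ is 6-near $T$. The pair $(T,t)$ determines $S$, because $\varepsilon(S)$ is the sign vector of $z_T$ just before $t$.

The times that are 6-near $T$ form a set that does not depend on $\zeta$ and has $dt/t$-measure at most $12p\ln H$. By (15), the expected number of paths that stop is at most $24pH^2\ln H\,|\partial\mathcal G|$.

Combining Steps 3 and 4, the expected number of sets that are not tracked is at most

$$
p^2(13+24H^2\ln H)\,|\mathcal G^c|\le p^2H^3|\mathcal G^c|,
$$

since $H\ge200$. ∎

## Appendix C: Proof of Theorem 2

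(a) Take $v\ne0$ with $A^{\mathrm T}v=0$. Choose a state for which $\lambda+\gamma(Ax-b)$ lies in the interior of $\Lambda$. For small $t$, adding $(0,tv)$ to this state adds exactly $(0,tv)$ to its successor. So the update contracts in no norm.

Next choose $\lambda$ in the interior of $\Lambda$, let $x$ solve $\nabla f(x)=-A^{\mathrm T}\lambda$, and put $b=Ax$. Then $(x,\lambda+tv)$ is a fixed point for all small $t$, which excludes (3).

(b) Almost every $b$ is generic and satisfies $b_{\bar S}\notin\operatorname{range}A_{\bar S}$ for every $S$ that is not independent. For such $b$, the optimal active set $S$ of any feasible orientation is independent, and that orientation equals $\varepsilon(S)$. By Lemma 2, the feasible orientations are therefore in bijection with the independent sets. This proves the first claim.

For the orientation $\varepsilon(S)$, the KKT pair is unique. Take $x=x^*$ and $\lambda=\lambda^*+\nu$, with $\nu$ small and supported on $\bar S$. Genericity gives $y=\lambda$. Equation (8) then reads $V^+-V=-\|A^{\mathrm T}\nu\|^2/8$, while $V=\|\nu\|^2/\beta$. Thus (3) forces

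$$
(1-\tau^2)\boldsymbol I\preceq\frac{G_S}{16\sqrt\kappa}.
$$

The second claim follows from the bijection. ∎

## Appendix D: Proof of Theorem 3

We use three published estimates. Their constants depend only on the entry distribution.

First, if $X$ is a $k\times N$ matrix with independent entries from that distribution and $k\le N$, then its smallest singular value satisfies [18, Thm. 1.1]

$$
\mathbb P\big\{s_{\min}(X)\le t(\sqrt N-\sqrt{k-1})\big\}\le(C_0t)^{N-k+1}+e^{-c_0N}\qquad(t>0). \tag{17}
$$

Second, the distance from a row of $X$ to a fixed subspace of codimension $j$ is at least $\sqrt j/2$, except with probability $2e^{-c_0j}$ [19, Cor. 3.1].

Third, if $p\le2n$, then $\|A\|^2\le C$, except with probability $2e^{-n}$ [20, Thm. 4.4.5].

(a) Since $\Delta>0$, we have $m\le p\le2n$. Let $S\subseteq J$ be uniform and independent of $A$. The mean of $|\bar S|$ is $(1-\Delta)n$. By Hoeffding's inequality, $|\bar S|\le(1-\Delta/2)n$, except with probability $e^{-\Delta^2n/4}$.

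For such $S$, estimate (17) gives $G_S\succeq c_1\Delta^2\boldsymbol I$, except with probability $2e^{-c_1\Delta n}$. Each diagonal entry of $G_S^{-1}$ is the inverse squared distance from one row of $A_{\bar S}$ to the span of the others. The second estimate therefore gives $\operatorname{tr}G_S^{-1}\le8n/\Delta$, except with further probability $2ne^{-c_1\Delta n}$.

Put $\ell=c_2\Delta^2n$, with $c_2\le1$ small enough that these probabilities sum to at most $5ne^{-2\ell}$. If $\ell<1$, the assertion is vacuous for suitable $c$ and $C$.

Otherwise, Markov's inequality shows that Assumption 2 holds with this $\ell$ and $\underline\sigma=c_3\Delta^3$, except with probability $5ne^{-\ell}$ over $A$. Also, $\ell\ge1$ implies $\Delta\ge n^{-1/2}$, so $H\le C_1\kappa n^2$. Theorem 1, applied conditionally on $(A,f,b)$, gives the stated factor with failure probability at most

$$
2e^{-n}+5ne^{-\ell}+(C_1\kappa n^2)^7e^{-\ell/2}.
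$$

This probability is also at most one. Taking $C\ge2$ and decreasing $c$ therefore gives the bound in the statement.

(b) Let $\Delta_0\in(0,1)$ be the limit of $\Delta$. Then $|\bar S|/n\to1-\Delta_0$ in probability. The empirical spectral distribution of $G_S$ converges to the Marchenko–Pastur law [21], whose lower edge is $(1-\sqrt{1-\Delta_0})^2<\Delta_0^2$. Hence $\mathbb P\{G_S\succeq\Delta^2\boldsymbol I\}\to0$. Apply Theorem 2(b) with $t=\Delta^2$ on the event $\|A\|^2\le C$.

(c) The feasibility identity in Theorem 2(b) does not involve the step-sizes. An independent set satisfies $p_1+|S|\le n$, that is, $|S|\le p_2/2-|\Delta|n$. Hoeffding's inequality gives the stated bound. ∎

## References

[1] Y. Su, Y. Shi, and C. Sun, "Contraction analysis on primal-dual gradient optimization," arXiv:1907.10171, 2019.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

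[3] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[4] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595.

[6] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," *Syst. Control Lett.*, vol. 144, 2020.

[7] K. Liu and J. Hu, "Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization," arXiv:2611.02991, 2026.

[8] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

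[9] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728, 2025.

[10] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," in *Proc. NeurIPS*, 2024.

[11] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] M. Haimovich, "The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs," Columbia University, Tech. Rep., 1983.

[13] I. Adler, R. M. Karp, and R. Shamir, "A simplex variant solving an m × d linear program in O(min(m², d²)) expected number of pivot steps," *J. Complexity*, vol. 3, 1987.

[14] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

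[15] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Math. Oper. Res.*, vol. 3, 1978.

[16] N. Megiddo, "On the expected number of linear complementarity cones intersected by random and semi-random rays," *Math. Program.*, vol. 35, 1986.

[17] L. H. Harper, "Optimal assignments of numbers to vertices," *J. Soc. Indust. Appl. Math.*, vol. 12, 1964.

[18] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
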